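# Isotropic Sobolev estimates of tensor truncations

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVD-based truncation of a function on $\mathbb R^d$ does not increase the $L^2$ norms of its non-mixed derivatives. For the semi-norm $\|(-\Delta)^{m/2}f\|_{L^2}$, which includes the mixed derivatives, this yields the stability constant $d^{(m-1)/2}$. For each fixed real $m\ge1$ we determine the best constant, taken over all functions and ranks, up to factors depending only on $m$. For the root-to-leaves HOSVD truncation on an arbitrary dimension tree $T$, it is of order $h(T)^{(m-1)/2}$, where $h(T)$ is an explicit index of the tree. The index equals $1$ for the Tucker format, and is of order $\log d$ for balanced binary trees and $\sqrt d$ for linear trees. For the sequential TT-SVD, the constant is bounded in $d$ if $m\le2$, and of order $d^{(m-2)/4}$ if $m>2$.

**AMS Subject Classifications:** 15A69, 15A18, 46E35, 41A63

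**Key words:** tensor truncation, HOSVD, hierarchical format, TT-SVD, mixed derivatives, Kronecker sum

## 1 Introduction

Operations with formatted tensors raise the representation ranks, which are then reduced by singular value decompositions of matricisations (cf. De Lathauwer et al. [5], Grasedyck [6], Oseledets [8]). The error of such a truncation is known in the $L^2$ norm. To pass to a stronger norm by interpolation, one must know how smooth the truncated function is.

Hackbusch [7] proves that the truncation $\tilde f$ of $f$ satisfies $\|\partial_j^m\tilde f\|_{L^2}\le\|\partial_j^mf\|_{L^2}$ for each direction $j$, and derives maximum norm estimates. Accordingly, his semi-norm omits the mixed derivatives (cf. [7, Footnote 1]). A single mixed derivative admits no such bound. For instance, the periodic function $1+\sqrt2\cos x_1+\sqrt2\cos x_2$ is annihilated by $\partial_1\partial_2$, whereas its rank-one truncation is not.

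We ask how much the truncation can increase *all derivatives of order $m$ taken together*. The simplest case is the comparison of $\|\Delta\tilde f\|_{L^2}$ with $\|\Delta f\|_{L^2}$. Norm equivalence and [7] give the factor $d^{(m-1)/2}$, and we know of no better bound in the literature. Since tensor methods are meant for large $d$, the true size of this factor matters.

It turns out that the answer depends on the shape of the dimension tree and on the way the SVDs are organised. For the Laplacian, the factor is bounded for the Tucker format and is at most $4$ for the TT-SVD. For the hierarchical truncation studied in [7], it is of order $\sqrt{\log d}$ on a balanced binary tree and of order $d^{1/4}$ on a linear tree.

Related questions are treated by Uschmajew [11] (regularity of best $L^2$ approximations), Tyrtyshnikov [10] (preservation of linear constraints), and Ali and Nouy [2] ($H^1$ errors of SVD variants). Bachmayr and Dahmen [3] control the energy norm by truncating rescaled wavelet coefficients. Here the usual $L^2$ truncation is left unchanged.

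The results are stated in §2. The upper bounds are proved in §§3–5, and the lower bounds in §6. The proofs use three known ideas. The first is the exchange of left and right singular projections from [7]. The second comes from probability: our bounds resemble Rosenthal's inequality [9], and we adapt the method of distribution function inequalities (cf. Burkholder [4]). The third is that many nearby projections can rotate a vector almost without loss, a variant of the quantum Zeno effect (cf. Aharonov and Vardi [1]).

We do not improve the maximum norm estimates of [7], which need $m>d/2$. Leaves-to-root truncation on general trees is not considered.

## 2 Sobolev Estimates

### 2.1 Semi-Norms and Truncations

Let $d\ge2$ and $D=\{1,\dots,d\}$. All spaces are real. For $\varphi\in L^2(\mathbb R^d)$ set

$$|\varphi|_m^2:=\int_{\mathbb R^d}|\xi|^{2m}|\hat\varphi(\xi)|^2\,\mathrm d\xi .$$

For integer $m$ this equals $\sum_{j_1,\dots,j_m}\|\partial_{j_1}\cdots\partial_{j_m}\varphi\|_{L^2}^2$. In particular, $|\varphi|_2=\|\Delta\varphi\|_{L^2}$.

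A *dimension tree* $T$ has the root $D$ and the leaves $\{j\}$. Every vertex which is not a leaf is the disjoint union of its sons, of which there are at least two. A leaf has *height* $1$. The height of any other vertex exceeds the largest height of its sons by one. We define

$$n_h:=\#\{\alpha\in T\setminus\{D\}:\operatorname{height}(\alpha)>h\},\qquad h(T):=\min\{h\in\mathbb N: n_h\le h^2\}. \tag{2.1}$$

Let $\mathbf v\in\mathbf V=\bigotimes_{j\in D}V_j$ with Hilbert spaces $V_j$, and put $\mathbf V_\alpha=\bigotimes_{j\in\alpha}V_j$. An operator *acts on $\alpha$* if it has the form $B\otimes I$ on $\mathbf V_\alpha\otimes\mathbf V_{\alpha^c}$. For $\alpha\in T\setminus\{D\}$ consider the SVD of the matricisation $\mathcal M_\alpha(\mathbf v)\in\mathbf V_\alpha\otimes\mathbf V_{\alpha^c}$. Given a rank $s_\alpha$, let $\Pi_\alpha$ act on $\alpha$ as the orthogonal projection onto the span of the first $s_\alpha$ left singular vectors. As in [7, (4.4)], the *HOSVD truncation* is

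$$\mathbf w=\Big(\prod_{\alpha\in T\setminus\{D\}}\Pi_\alpha\Big)\mathbf v, \tag{2.2}$$

where supersets are applied before their subsets. All such orderings give the same product, since projections of disjoint vertices commute. The Tucker format corresponds to the tree in which all leaves are sons of $D$.

The *TT-SVD* (cf. [8]) starts with $\mathbf u_0=\mathbf v$. For $k=1,\dots,d-1$, the tensor $\mathbf u_k$ is a truncated SVD of $\mathcal M_{\{1,\dots,k\}}(\mathbf u_{k-1})$. The result is $\mathbf w=\mathbf u_{d-1}$.

### 2.2 Stability Constants

For $V_j=L^2(\mathbb R)$ we write $f,\tilde f$ instead of $\mathbf v,\mathbf w$. Let $K_m(T)$ be the smallest $K$ such that

$$|\tilde f|_m\le K|f|_m$$

holds for the truncation (2.2), for all ranks and all $f\in L^2(\mathbb R^d)$ with $|f|_m<\infty$. Let $K_m^{\rm TT}(d)$ be the corresponding constant of the TT-SVD. Below, $m\ge1$ is real, and $c_m,C_m>0$ depend only on $m$.

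**Theorem 2.1** *Every dimension tree satisfies*

$$c_m\,h(T)^{(m-1)/2}\le K_m(T)\le C_m\,h(T)^{(m-1)/2}.$$

**Theorem 2.2** *For the Tucker format, $K_m(T)\le(6m)^{m/2}$ holds for all $d$. If $d\ge\max\{3,m\}$, then $K_m(T)\ge(cm)^{m/2}$ with an absolute constant $c>0$.*

**Theorem 2.3** *With $x_+=\max\{x,0\}$, the TT-SVD satisfies*

$$c_m\,d^{(m-2)_+/4}\le K_m^{\rm TT}(d)\le C_m\,d^{(m-2)_+/4},\qquad K_2^{\rm TT}(d)\le4 .$$

Hölder's inequality gives $|\varphi|_s\le|\varphi|_m^{s/m}\|\varphi\|_{L^2}^{1-s/m}$, and hence the following error estimate.

**Corollary 2.4** *Let $K$ be the stability constant of the truncation used. If $\|f-\tilde f\|_{L^2}\le\varepsilon$ and $0\le s\le m$, then*

$$|f-\tilde f|_s\le\big((1+K)|f|_m\big)^{s/m}\varepsilon^{1-s/m}.$$

For instance, the TT-SVD satisfies $\|\nabla(f-\tilde f)\|_{L^2}^2\le5\varepsilon\|\Delta f\|_{L^2}$ in every dimension.

### 2.3 Examples

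The balanced binary tree with $d=2^p$ has $n_h=2^{p-h+1}-2$ for $1\le h\le p$. The linear tree, whose inner vertices are the sets $\{1,\dots,k\}$, has $n_h=(d-1-h)_+$. For fixed $m$ we obtain the following orders.

| truncation | $h(T)$ | stability constant | bounded in $d$ for |
|---|---|---|---|
| Tucker format | $1$ | $1$ | all $m\ge1$ |
| balanced binary tree | $\log d$ | $(\log d)^{(m-1)/2}$ | $m=1$ |
| linear tree | $\sqrt d$ | $d^{(m-1)/4}$ | $m=1$ |
| TT-SVD | – | $d^{(m-2)_+/4}$ | $1\le m\le2$ |

Every tree has $n_h\le d-2$, so that $h(T)\le\lceil\sqrt d\,\rceil$. Thus the exponent obtained from norm equivalence is always at least halved.

### 2.4 Generalisation to Kronecker Sums

Let $A_j\ge0$ be any self-adjoint operator acting on $\{j\}$. Set

$$A_\alpha:=\sum_{j\in\alpha}A_j,\qquad A:=A_D,\qquad\langle B\rangle_{\mathbf u}:=\langle B\mathbf u,\mathbf u\rangle,\qquad G:=\langle A^m\rangle_{\mathbf v}.$$

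We prove all upper bounds in the form $\langle A^m\rangle_{\mathbf w}\le K^2G$. The choice $A_j=-\partial_j^2$ gives the statements of §2.2. Dirichlet, Neumann and finite difference Laplacians on product domains are covered as well, with the semi-norms defined by their powers.

We may assume that the $A_j$ are bounded. Indeed, $\mathbf w$ does not depend on them, so one can use $\min\{A_j,N\}$ and let $N\to\infty$ by monotone convergence. Since the $A_j$ commute, scalar inequalities between functions of $A_1,\dots,A_d$ hold as operator inequalities. Symbols like $1_{A>t}$ denote spectral projections.

## 3 Truncation for the Tucker Format

### 3.1 Operators Acting on One Vertex

The first lemma is the argument of [7, Corollary 3.2 and §4.3], formulated for a vertex of any tree instead of a single direction.

**Lemma 3.1** *Let $\alpha\in T$, and let $S\subset T\setminus\{D\}$ contain no proper subset of $\alpha$. Put $\mathbf u=(\prod_{\beta\in S}\Pi_\beta)\mathbf v$, ordered as in (2.2). If $B\ge0$ acts on $\alpha$, then $\langle B\rangle_{\mathbf u}\le\langle B\rangle_{\mathbf v}$.*

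**Proof.** Let $\beta_1\supset\dots\supset\beta_r$ be the members of $S$ containing $\alpha$. The other members are disjoint from $\alpha$ and may be applied last. Let $\Pi'_\beta$ project onto the retained right singular vectors. It acts on $\beta^c$ and satisfies $\Pi'_\beta\mathbf v=\Pi_\beta\mathbf v$. Therefore

$$\Pi_{\beta_r}\cdots\Pi_{\beta_1}\mathbf v=\Pi'_{\beta_1}\Pi_{\beta_r}\cdots\Pi_{\beta_2}\mathbf v=\dots=\Pi'_{\beta_1}\cdots\Pi'_{\beta_r}\mathbf v .$$

Hence $\mathbf u=C\mathbf v$ with a contraction $C$ acting on $\alpha^c$, and $C$ commutes with $B^{1/2}$. ■

Taking $B=A_j$ and summing over $j$, we get $K_1(T)\le1$.

### 3.2 General Estimate

**Lemma 3.2** *Let $R,B\ge0$ commute, and let $P$ be an orthogonal projection commuting with $R$. Then*

$$\langle(R+B)^m\rangle_{P\mathbf u}\le\langle(R+2B)^m\rangle_{\mathbf u}+(4m)^m\langle B^m\rangle_{P\mathbf u}.$$

**Proof.** Put $\kappa=(3/2)^{1/m}-1\ge\ln(3/2)/m$ and $Z=((R+B)^m-R^m)1_{B\le\kappa R}$. Then $0\le Z\le R^m/2$. Since $1+1/\kappa\le4m$, we have

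$$(R+B)^m\le R^m+Z+(4m)^mB^m .$$

With $Q=I-P$,

$$\langle Z\rangle_{P\mathbf u}\le2\langle Z\rangle_{\mathbf u}+2\langle Z\rangle_{Q\mathbf u}\le2\langle Z\rangle_{\mathbf u}+\langle R^m\rangle_{Q\mathbf u}.$$

Now use $\langle R^m\rangle_{P\mathbf u}+\langle R^m\rangle_{Q\mathbf u}=\langle R^m\rangle_{\mathbf u}$ and the convexity estimate $R^m+2Z\le(R+2B)^m$. ■

For the Tucker format put $\mathbf u_0=\mathbf v$, $\mathbf u_j=\Pi_{\{j\}}\mathbf u_{j-1}$, and $H_j=A+\sum_{l>j}A_l$. Lemma 3.2 with $R=H_j-A_j$ and $B=A_j$, followed by Lemma 3.1, gives

$$\langle H_j^m\rangle_{\mathbf u_j}\le\langle H_{j-1}^m\rangle_{\mathbf u_{j-1}}+(4m)^m\langle A_j^m\rangle_{\mathbf v}.$$

Since $H_0=2A$, $H_d=A$ and $\sum_jA_j^m\le A^m$, summation yields

$$\langle A^m\rangle_{\mathbf w}\le(2^m+(4m)^m)G\le(6m)^mG .$$

This is the upper bound of Theorem 2.2.

## 4 Truncation for the Hierarchical Format

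Repeating §3.2 on each level of a tree would give a constant exponential in the depth. We avoid this by estimating the effect of each projection to second order.

Let $m>1$. Enumerate $T\setminus\{D\}$ as $\alpha_1,\dots,\alpha_n$ by non-increasing height, and put $\mathbf u_0=\mathbf v$, $\mathbf u_k=\Pi_{\alpha_k}\mathbf u_{k-1}$. Then $\mathbf u_n=\mathbf w$. Define

$$F:=\max_{0\le k\le n}\langle A^m\rangle_{\mathbf u_k}\ge G .$$

### 4.1 Two Auxiliary Estimates

**Lemma 4.1** *Let $\Phi,\Psi$ commute and satisfy $0\le\Phi\le\Psi$. If the orthogonal projection $P$ commutes with $\Phi$, then*

$$\|\Psi P\mathbf u\|^2\le\|\Psi\mathbf u\|^2+4\|(\Psi-\Phi)P\mathbf u\|^2 .$$

**Proof.** Put $Q=I-P$, $x=\|(\Psi-\Phi)P\mathbf u\|$ and $y=\|\Psi Q\mathbf u\|$. Since $\langle\Phi^2P\mathbf u,Q\mathbf u\rangle=0$,

$$|\langle\Psi^2P\mathbf u,Q\mathbf u\rangle|=|\langle(\Psi-\Phi)P\mathbf u,(\Psi+\Phi)Q\mathbf u\rangle|\le2xy .$$

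Hence $\|\Psi P\mathbf u\|^2-\|\Psi\mathbf u\|^2\le4xy-y^2\le4x^2$. ■

**Lemma 4.2** *If $\alpha_{p+1},\dots,\alpha_q$ are the vertices of one fixed height, then*

$$\sum_{k=p+1}^q\langle A_{\alpha_k}A^{m-1}\rangle_{\mathbf u_k}\le b_mF,\qquad b_m:=4^m+(8m)^m .$$

**Proof.** These vertices are pairwise disjoint. Put $H_k=A+3\sum_{k<l\le q}A_{\alpha_l}$. Apply Lemma 3.2 with $R=H_k-A_{\alpha_k}$ and $B=2A_{\alpha_k}$, and then Lemma 3.1:

$$\langle H_k^m+A_{\alpha_k}A^{m-1}\rangle_{\mathbf u_k}\le\langle(H_k+A_{\alpha_k})^m\rangle_{\mathbf u_k}\le\langle H_{k-1}^m\rangle_{\mathbf u_{k-1}}+(8m)^m\langle A_{\alpha_k}^m\rangle_{\mathbf v}.$$

Sum over $k$, using $H_p\le4A$ and $\sum_kA_{\alpha_k}^m\le A^m$. ■

### 4.2 Distribution Inequality

For $t>0$ we use the cut-off function

$$\psi(x):=\min\{(x/t-1)_+,1\}. \tag{4.1}$$

It satisfies

$$1_{x>2t}\le\psi(x)^2\le\psi(x),\qquad0\le\psi(x+a)-\psi(x)\le\tfrac at\,1_{x+a>t}\quad(a\ge0). \tag{4.2}$$

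Moreover, $\psi^2$ has the Lipschitz constant $2/t$.

**Lemma 4.3** *For $0<\eta\le1$, $t>0$ and $0\le l\le n$,*

$$\langle1_{A>2t}\rangle_{\mathbf u_l}\le\frac2t\langle(A-\eta t)_+\rangle_{\mathbf v}+\frac4{t^2}\sum_{k=1}^l\big\langle\min\{A_{\alpha_k},\eta t\}^2\,1_{A>t}\big\rangle_{\mathbf u_k}. \tag{4.3}$$

**Proof.** For $\alpha\in T$ put

$$E_\alpha=(A_\alpha-\eta t)_+,\qquad W_\alpha=E_\alpha-\sum_{\beta\text{ son of }\alpha}E_\beta .$$

The operator $W_\alpha$ acts on $\alpha$. It is non-negative, because $x\mapsto(x-\eta t)_+$ is superadditive on $[0,\infty)$. The sum of $W_\beta$ over all vertices $\beta\subseteq\alpha$ is $E_\alpha$. Define $S_k=A-\sum_{i>k}W_{\alpha_i}$, so that

$$S_0=\min\{A,\eta t\}+W_D,\qquad S_k=S_{k-1}+W_{\alpha_k},\qquad S_n=A .$$

1) The set $\{\alpha_k,\dots,\alpha_n\}$ contains the sons of each of its members. Its maximal members are pairwise disjoint and include $\alpha_k$, and $A-S_{k-1}$ is the sum of their $E_\beta$. Thus

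$$S_{k-1}=R_k+\min\{A_{\alpha_k},\eta t\},$$

where $R_k\ge0$ is a function of the $A_j$ with $j\notin\alpha_k$. Apply Lemma 4.1 with $P=\Pi_{\alpha_k}$, $\Psi=\psi(S_{k-1})$ and $\Phi=\psi(R_k)$. By (4.2) and $S_{k-1}\le A$,

$$\langle\psi^2(S_{k-1})\rangle_{\mathbf u_k}\le\langle\psi^2(S_{k-1})\rangle_{\mathbf u_{k-1}}+\frac4{t^2}\big\langle\min\{A_{\alpha_k},\eta t\}^21_{A>t}\big\rangle_{\mathbf u_k}.$$

2) For $i\le k$, none of $\alpha_1,\dots,\alpha_i$ is a proper subset of $\alpha_k$. The Lipschitz bound and Lemma 3.1 give

$$\langle\psi^2(S_k)\rangle_{\mathbf u_i}\le\langle\psi^2(S_{k-1})\rangle_{\mathbf u_i}+\frac2t\langle W_{\alpha_k}\rangle_{\mathbf v}.$$

3) Start from $\psi^2(S_0)\le\frac2tW_D$, which holds since $\eta\le1$. For $k\le l$ use step 1 and then step 2 with $i=k$. For $k>l$ use only step 2 with $i=l$. The assertion follows from $\sum_{\alpha\in T}W_\alpha=(A-\eta t)_+$. ■

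### 4.3 Proof of the Upper Bound in Theorem 2.1

Put $h=h(T)$, and choose $l$ with $\langle A^m\rangle_{\mathbf u_l}=F$. Integrate (4.3) over $(0,\infty)$ against $mt^{m-1}\mathrm dt$. The left-hand side becomes $2^{-m}F$, and the first term on the right becomes $\frac2{m-1}\eta^{1-m}G$.

At most $h^2$ vertices have height greater than $h$. For these we use $\min\{A_{\alpha_k},\eta t\}^2\le\eta^2t^2$. Each of them contributes at most $4\eta^2F$.

For the other vertices we use $\min\{A_{\alpha_k},\eta t\}^2\le\eta tA_{\alpha_k}$. Such a vertex contributes at most $\frac{4m\eta}{m-1}\langle A_{\alpha_k}A^{m-1}\rangle_{\mathbf u_k}$. Lemma 4.2 applies to each of the heights $1,\dots,h$. Altogether,

$$2^{-m}F\le\frac{2\eta^{1-m}}{m-1}G+\Big(4\eta^2h^2+\frac{4mb_m}{m-1}\,\eta h\Big)F .$$

Choose $\eta=\varepsilon_m/h$, where $\varepsilon_m\in(0,1]$ depends only on $m$ and makes the bracket at most $2^{-m-1}$. Since $F$ is finite, we obtain $\langle A^m\rangle_{\mathbf w}\le F\le C_m^2h^{m-1}G$.

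## 5 Sequential Truncation for the TT Format

In the TT-SVD, the dropped parts do not enter later decompositions. Their contributions can therefore be summed, which improves the exponent.

### 5.1 Notations and Telescoping Sums

Let $\mathbf u_k$ be the iterates of the TT-SVD, with $\mathbf u_d:=\mathbf u_{d-1}=\mathbf w$. Put

$$\mathbf z_k=\mathbf u_{k-1}-\mathbf u_k,\qquad X_k=A_1+\dots+A_k,\qquad Y_k=A-X_k .$$

For $1\le k<d$, let $P_k$ and $Q_k$ project onto the retained and the dropped left singular vectors of step $k$, counting only positive singular values. Both act on $\{1,\dots,k\}$. Set $P_0=I$. From $P_{k-1}\mathbf u_{k-1}=\mathbf u_{k-1}$ we get $P_k+Q_k\le P_{k-1}$.

If $B$ acts on $\{1,\dots,k\}$ or on its complement, the orthogonality of the singular vectors on the other side gives

$$\langle B\mathbf u_k,\mathbf z_k\rangle=0,\qquad\langle B\rangle_{\mathbf u_{k-1}}=\langle B\rangle_{\mathbf u_k}+\langle B\rangle_{\mathbf z_k}. \tag{5.1}$$

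With $B=A_j$ this settles the case $m=1$. Let $\phi$ be non-decreasing with $\phi(0)=0$. By (5.1),

$$\langle\phi(X_l)\rangle_{\mathbf u_l}+\sum_{k\le l}\langle\phi(X_k)\rangle_{\mathbf z_k}=\sum_{k\le l}\langle\phi(X_k)-\phi(X_{k-1})\rangle_{\mathbf u_{k-1}}. \tag{5.2}$$

Likewise $\langle\phi(Y_k)\rangle_{\mathbf z_k}\le\langle\phi(Y_{k-1})\rangle_{\mathbf u_{k-1}}-\langle\phi(Y_k)\rangle_{\mathbf u_k}$, and hence

$$\sum_k\langle\phi(Y_k)\rangle_{\mathbf z_k}\le\langle\phi(A)\rangle_{\mathbf v}. \tag{5.3}$$

Finally, $P_k+Q_k\le P_{k-1}$ and (5.1) imply

$$\|Q_k\phi(X_k)\mathbf u_k\|^2+\|P_k\phi(X_k)\mathbf u_k\|^2\le\|P_{k-1}\phi(X_k)\mathbf u_{k-1}\|^2 .$$

Summation yields

$$\Lambda(\phi):=\sum_{k<d}\|Q_k\phi(X_k)\mathbf u_k\|^2\le\sum_{k<d}\Big(\|P_{k-1}\phi(X_k)\mathbf u_{k-1}\|^2-\|P_{k-1}\phi(X_{k-1})\mathbf u_{k-1}\|^2\Big). \tag{5.4}$$

### 5.2 The Case $m=2$

Put $E=\sum_{k=1}^d\langle X_k^2-X_{k-1}^2\rangle_{\mathbf u_{k-1}}$ and $J=\sum_k\langle Y_k^2\rangle_{\mathbf z_k}$. By (5.2) and (5.3),

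$$E=\langle A^2\rangle_{\mathbf w}+\sum_k\langle X_k^2\rangle_{\mathbf z_k},\qquad J\le G .$$

For $\phi(x)=x$, the $k$-th term on the right of (5.4) equals $\langle X_k^2-X_{k-1}^2\rangle_{\mathbf u_{k-1}}$, because $P_{k-1}A_k\mathbf u_{k-1}=A_k\mathbf u_{k-1}$. Thus $\Lambda(\phi)\le E$.

By (5.1), $\langle A^2\mathbf u_k,\mathbf z_k\rangle=2\langle Q_kX_k\mathbf u_k,Y_k\mathbf z_k\rangle$. Using $A^2\ge X_k^2+Y_k^2$, we find

$$G=\langle A^2\rangle_{\mathbf w}+\sum_{k<d}\Big(\langle A^2\rangle_{\mathbf z_k}+4\langle Q_kX_k\mathbf u_k,Y_k\mathbf z_k\rangle\Big)\ge E+J-4\sqrt{EJ}.$$

Hence $(\sqrt E-2\sqrt J)^2\le G+3J\le4G$, and so $\langle A^2\rangle_{\mathbf w}\le E\le16G$. This proves $K_2^{\rm TT}(d)\le4$.

### 5.3 General Order

Define

$$N(t):=\sum_{k=1}^d\langle A_k1_{X_k>t}\rangle_{\mathbf u_{k-1}}.$$

**Lemma 5.1** *For all $t,\eta>0$,*

$$N(2t)\le4\eta N(t)+\Big\langle(A-\eta t)_++\frac2{\eta t}\min\{A,\eta t\}^2\,1_{A>\eta t/\sqrt d}\Big\rangle_{\mathbf v}. \tag{5.5}$$

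**Proof.** Take $\psi$ from (4.1). By (4.2), $\psi(X_k)-\psi(X_{k-1})=A_k\Theta_k/t$, where $\Theta_k$ is a function of $A_1,\dots,A_k$ with $0\le\Theta_k\le1_{X_k>t}$.

1) Since $A_k^{1/2}$ commutes with $P_{k-1}$, the $k$-th term on the right of (5.4) for $\phi=\psi$ equals

$$\tfrac1t\big\langle P_{k-1}\Theta_kA_k^{1/2}\mathbf u_{k-1},\,(\psi(X_k)+\psi(X_{k-1}))A_k^{1/2}\mathbf u_{k-1}\big\rangle\le\tfrac2t\langle A_k1_{X_k>t}\rangle_{\mathbf u_{k-1}}.$$

Together with (5.2), this gives

$$\Lambda(\psi)\le\frac{2N(t)}t,\qquad\max_k\langle\psi(X_k)\rangle_{\mathbf u_k}\le\frac{N(t)}t,\qquad\sum_k\langle\psi(X_k)\rangle_{\mathbf z_k}\le\frac{N(t)}t. \tag{5.6}$$

2) Put $b(y)=\min\{y,\eta t\}$ and $Z_k=\psi(X_k)b(Y_k)\ge0$. Note that $Z_0=Z_d=0$. We have

$$A_k=b(Y_{k-1})-b(Y_k)+U_k,\qquad U_k:=(Y_{k-1}-\eta t)_+-(Y_k-\eta t)_+\ge0 .$$

Consequently,

$$A_k1_{X_k>2t}\le A_k\psi(X_k)\le Z_{k-1}-Z_k+\eta A_k1_{X_k>t}+U_k .$$

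As $U_k$ acts on $\{k,\dots,d\}$, (5.1) gives $\langle U_k\rangle_{\mathbf u_{k-1}}\le\langle U_k\rangle_{\mathbf v}$. Also $\langle Z_k\rangle_{\mathbf u_k}-\langle Z_k\rangle_{\mathbf u_{k-1}}\le2|\langle Z_k\mathbf u_k,\mathbf z_k\rangle|$. Evaluating at $\mathbf u_{k-1}$ and summing, we obtain

$$N(2t)\le\eta N(t)+\langle(A-\eta t)_+\rangle_{\mathbf v}+2\sum_{k<d}|\langle Z_k\mathbf u_k,\mathbf z_k\rangle| . \tag{5.7}$$

3) Put $\lambda=\eta t/\sqrt d$ and split $b=b_1+b_2$ with $b_2(y)=b(y)1_{y>\lambda}$. Since $0\le b_1\le\lambda$, (5.6) bounds the contribution of $b_1$ to the last term of (5.7) by

$$2\lambda\sum_{k<d}\langle\psi(X_k)\rangle_{\mathbf u_k}^{1/2}\langle\psi(X_k)\rangle_{\mathbf z_k}^{1/2}\le2\lambda\sqrt d\,N(t)/t=2\eta N(t).$$

The vector $b_2(Y_k)\mathbf z_k$ lies in the range of $Q_k$. By (5.3) with $\phi=b_2^2$ and by (5.6), the contribution of $b_2$ is at most

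$$2\Lambda(\psi)^{1/2}\langle b_2(A)^2\rangle_{\mathbf v}^{1/2}\le\eta N(t)+\frac2{\eta t}\langle b_2(A)^2\rangle_{\mathbf v}.$$

Inserting both bounds into (5.7) proves (5.5). ■

Let $m>1$ and $I=\int_0^\infty N(t)t^{m-2}\mathrm dt$, which is finite. By (5.2),

$$\langle A^m\rangle_{\mathbf w}\le m\sum_k\langle A_kX_k^{m-1}\rangle_{\mathbf u_{k-1}}=m(m-1)I .$$

Integration of (5.5) against $t^{m-2}\mathrm dt$ gives

$$(2^{1-m}-4\eta)I\le\eta^{1-m}\Big(\frac1{m(m-1)}+2\int_0^{\sqrt d}\min\{1,s\}^2s^{m-3}\,\mathrm ds\Big)G .$$

Choose $\eta=2^{-m-2}$. The integral is bounded in $d$ for $1<m<2$, and is $O(d^{(m-2)/2})$ for $m>2$. With §5.2, all upper bounds of Theorem 2.3 are proved.

## 6 Analysis of the Lower Bounds

### 6.1 Reduction to Finite Dimensions

Full ranks show that all stability constants are at least $1$. In Theorems 2.1 and 2.3 we may therefore assume that $h(T)$ and $d$, respectively, are large.

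It suffices to find examples with finite dimensional $V_j$ in which each $A_j$ is an orthogonal projection. To see this, embed $V_j$ isometrically into $L^2(\mathbb R)$ as follows. The kernel of $A_j$ is mapped to functions with Fourier support in $[-1,1]$, and its range to functions with Fourier support in $\{N\le|\xi|\le N+1\}$, where $N\ge2$. The truncations commute with this embedding. The eigenspaces of $A$ obtain disjoint Fourier supports, and for the eigenvalue $k$ we have $|\xi|^2/N^2\to k$ uniformly on the support as $N\to\infty$. Hence

$$|\tilde f|_m^2/|f|_m^2\to\langle A^m\rangle_{\mathbf w}/\langle A^m\rangle_{\mathbf v}.$$

For an integer $L\ge2$ we use

$$\theta=\frac\pi{2L},\qquad q_i=\binom{\cos i\theta}{\sin i\theta},\qquad q_i^\perp=\binom{-\sin i\theta}{\cos i\theta}\qquad(0\le i\le L).$$

Since $x^{-2}\ln\cos x$ decreases on $(0,\pi/2)$, we have $\cos^{L^2}\theta\ge1/4$.

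### 6.2 General Trees

A *path* is a sequence of vertices in which each is a son of its predecessor.

**Lemma 6.1** *Let $h=h(T)\ge13$ and $L=\lfloor(h-1)/3\rfloor-2$. There are paths $\beta_{\gamma,0}\supset\dots\supset\beta_{\gamma,L}$ and directions $j_\gamma\in\beta_{\gamma,L}$, $1\le\gamma\le L$, with the following properties.*

*(a) No two of these vertices have the union $D$.*

*(b) For $\gamma<\gamma'$, either $\beta_{\gamma',0}\cap\beta_{\gamma,0}=\emptyset$ or $\beta_{\gamma',0}\subseteq\beta_{\gamma,L}\setminus\{j_\gamma\}$.*

**Proof.** Put $M=L+2$. The forest $T^*$ of all vertices $\ne D$ of height at least $h$ has more than $(h-1)^2\ge9M^2$ members. We first find $M$ paths with $M$ vertices each.

If $T^*$ has at least $M$ minimal members, these are disjoint sets, and each of them starts such a path. Choose $j_\gamma$ arbitrarily in the last vertex.

Otherwise, fewer than $M$ members have no son in $T^*$, and so fewer than $M$ have several. The remaining members have exactly one son in $T^*$ and form at most $2M$ maximal paths. From these we can cut at least $(9M^2-2M)/M-2M\ge M$ non-overlapping pieces with $M$ vertices. The last vertex of a piece has a son outside $T^*$, in which we choose $j_\gamma$. A member of $T^*$ which is contained in the first vertex of a piece either belongs to the piece or is contained in the $T^*$-son of its last vertex.

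In both cases (b) holds if the paths are numbered by non-increasing size of their first vertices. Keep $L$ paths and delete the first vertex of each. No son of $D$ remains, which implies (a). ■

**The tensor.** Let $V_j$ have an orthonormal basis consisting of $g,e_0,\dots,e_L$ and of *markers* $\mu_{\gamma i\nu}$, where $1\le\gamma\le L$, $0\le i\le L$, $\nu=1,2$. Let $A_j$ project onto $g$.

In the second case of (b) we say that $\gamma$ *encloses* $\gamma'$. Let $p(\gamma)$ be the largest index enclosing $\gamma$, or $0$ if there is none.

Set $\mathbf x_0=e_0^{\otimes D}$. The elementary tensor $\mathbf x_\gamma$ arises from $\mathbf x_{\gamma-1}$ by placing $g$ in direction $j_\gamma$ and $e_\gamma$ in the other directions of $\beta_{\gamma,L}$. By (b), all factors of $\mathbf x_{\gamma-1}$ in $\beta_{\gamma,0}$ equal $e_{p(\gamma)}$, and $A\mathbf x_L=L\mathbf x_L$. Let $J_{\gamma,i}:\mathbb R^2\to\mathbf V_{\beta_{\gamma,i}}$ be the isometry mapping $q_0$ and $q_L$ to the $\beta_{\gamma,i}$-parts of $\mathbf x_{\gamma-1}$ and $\mathbf x_\gamma$, respectively.

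With $\epsilon=1/(L(L+1))$ and $k=(\gamma-1)(L+1)+i+1$, define the $2\times2$ matrices

$$\Gamma_{\gamma,i}=(1+(k-1)\epsilon)I+\epsilon\,q_iq_i^{\mathsf T}\quad(0\le i\le L),\qquad\Gamma_{\gamma,-1}=\Big(1+\frac{p(\gamma)}L\Big)q_0q_0^{\mathsf T}.$$

Then $\Gamma_{\gamma,i-1}\le(1+(k-1)\epsilon)I\le\Gamma_{\gamma,i}$. We can therefore write $\Gamma_{\gamma,i}-\Gamma_{\gamma,i-1}=\sum_{\nu=1}^2y_{\gamma i\nu}y_{\gamma i\nu}^{\mathsf T}$. Put

$$\mathbf v=\mathbf x_0+\sum_{\gamma,i,\nu}(J_{\gamma,i}\,y_{\gamma i\nu})\otimes\mu_{\gamma i\nu}^{\otimes\beta_{\gamma,i}^c}. \tag{6.1}$$

Different terms involve different basis tensors, each containing $g$ at most once. Thus

$$\langle A^m\rangle_{\mathbf v}=\sum_\gamma q_L^{\mathsf T}\Gamma_{\gamma,L}q_L=\sum_\gamma(1+\gamma/L)\le2L. \tag{6.2}$$

**The singular vectors.** Fix $\beta=\beta_{\gamma,i}$, and abbreviate $J=J_{\gamma,i}$ and $p=p(\gamma)$. We claim that the Gram operator $\rho=\mathcal M_\beta(\mathbf v)\mathcal M_\beta(\mathbf v)^{\mathsf T}$ satisfies

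$$\rho J=J\,\Gamma_{\gamma,i}. \tag{6.3}$$

By (a), each marked term of (6.1) carries its own marker in some direction outside $\beta$. Hence $\rho$ is the sum of the Gram operators of the single terms. For a marked term with vertex $\beta'=\beta_{\gamma',i'}$ and vector $y=(y_1,y_2)^{\mathsf T}$ there are three cases.

1) If $\beta\not\subseteq\beta'$, the term has a marker inside $\beta$. Its Gram operator vanishes on the range of $J$.

2) If $\gamma'=\gamma$ and $i'\le i$, its Gram operator is $Jyy^{\mathsf T}J^{\mathsf T}$. These contributions add up to $J(\Gamma_{\gamma,i}-\Gamma_{\gamma,-1})J^{\mathsf T}$.

3) Otherwise $\gamma'$ encloses $\gamma$. Since $j_{\gamma'}\notin\beta$, the Gram operator is $y_1^2$ times the projection onto $e_{p(\gamma')}^{\otimes\beta}$ plus $y_2^2$ times the projection onto $e_{\gamma'}^{\otimes\beta}$. Here $p(\gamma')<\gamma'\le p$, while the range of $J$ involves only $e_p$ and $g$ in direction $j_\gamma$. So only the second summand with $\gamma'=p$ is non-zero on this range. If $p\ge1$, these contributions add up to $1+p/L$ times the projection onto $e_p^{\otimes\beta}=Jq_0$.

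The term $\mathbf x_0$ contributes the projection onto $Jq_0$ if $p=0$. Otherwise its Gram operator vanishes on the range of $J$. This proves (6.3).

**The truncation.** At $\beta_{\gamma,i}$ retain exactly the eigenvalues of $\rho$ which are at least $1+k\epsilon$. By (6.3), the projection $\Pi_{\beta_{\gamma,i}}$ leaves the plane with basis $\mathbf x_{\gamma-1},\mathbf x_\gamma$ invariant and acts there as $q_iq_i^{\mathsf T}$. Therefore

$$\Pi_{\beta_{\gamma,0}}\Pi_{\beta_{\gamma,1}}\cdots\Pi_{\beta_{\gamma,L}}\mathbf x_\gamma=(\cos^L\theta)\,\mathbf x_{\gamma-1}.$$

At all other vertices retain the full rank. These factors can be omitted from (2.2), by Lemma 3.1 with $B=I-\Pi_\alpha$. By (b), the remaining ones may be applied in the lexicographic order of $(\gamma,i)$. Transposing their product gives

$$\langle\mathbf w,\mathbf x_L\rangle=(\cos^{L^2}\theta)\,\langle\mathbf v,\mathbf x_0\rangle\ge1/4 .$$

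Hence $\langle A^m\rangle_{\mathbf w}\ge L^m/16$. With (6.2) we obtain $K_m(T)^2\ge L^{m-1}/32$, which completes the proof of Theorem 2.1.

### 6.3 Tucker Format

Let $\ell=\max\{3,\lceil m\rceil\}$. We may assume $d=\ell$, since further directions can carry a fixed vector with $A_j=0$. Use orthonormal vectors $e_0,g,\mu_{j\nu}$, let $A_j$ project onto $g$, and put $q=(e_0+g)/\sqrt2$.

Let $\mathbf v$ be $e_0^{\otimes\ell}$ plus two terms for each $j$. The first has $g$ in direction $j$ and $\mu_{j1}$ elsewhere. The second has $q$ in direction $j$ and $\mu_{j2}$ elsewhere. Since $\ell\ge3$, the Gram operator in direction $j$ is

$$e_0e_0^{\mathsf T}+gg^{\mathsf T}+qq^{\mathsf T}+\sum_{i\ne j}\sum_\nu\mu_{i\nu}\mu_{i\nu}^{\mathsf T}.$$

Its largest eigenvalue is simple, with eigenvector $q$. The rank-one truncation is thus $\mathbf w=2^{-\ell/2}q^{\otimes\ell}$. We get $\langle A^m\rangle_{\mathbf w}\ge\ell^m4^{-\ell}$ and $\langle A^m\rangle_{\mathbf v}=3\ell/2\le2^\ell$. As $m\le\ell\le3m$, the quotient is at least $(m/512)^m$. This completes the proof of Theorem 2.2.

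### 6.4 TT-SVD

Let $L\ge3$ be maximal with $L(L+1)+2\le d$. Surplus directions are placed in front and carry a fixed vector with $A_j=0$, so we may assume equality. Take $V_j=\mathbb R^2$ with basis $e_0=q_0$, $e_1=q_L$. Divide the directions $2,\dots,d-1$ into $L$ consecutive blocks, each consisting of $L$ *auxiliary* directions followed by one *target*. Let $A_j$ project onto $e_1$ if $j$ is a target, and let $A_j=0$ otherwise.

Suppose that the $n$-th auxiliary direction, $1\le n\le L^2$, is the $i$-th one of its block. Put $\sigma_0=1$ and

$$\sigma_n=\Big(\frac{\cos\theta}{\cos2\theta}\Big)^n,\qquad\tau_n=\frac{\sigma_{n-1}}{2\cos\theta},\qquad y_n=\sigma_n\sin(2\theta)\,q_i+\tau_n\cos(2\theta)\,q_i^\perp .$$

Then $\tau_n<\sigma_n\le\cos^{-L^2}(\pi/L)\le2^9$. Let $\mathbf t_n$ have $e_1$ in this auxiliary direction, $y_n$ in the target of its block, and $e_0$ elsewhere. Define

$$\mathbf v=e_1\otimes e_0^{\otimes(d-1)}+\sum_{n=1}^{L^2}\mathbf t_n+2^{10}\,e_0^{\otimes(d-1)}\otimes e_1 .$$

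It satisfies $\langle A^m\rangle_{\mathbf v}\le\sum_n\|y_n\|^2\le2^{18}L^2$.

We apply the TT-SVD with all ranks equal to $2$. Let $k$ be the $n$-th auxiliary direction. Write $[y]\in\mathbf V_{\{k+1,\dots,d\}}$ for the elementary tensor with $y$ in the current target and $e_0$ elsewhere. We show by induction that

$$\mathbf u_{k-1}=\sigma_{n-1}\,\mathbf a\otimes[q_{i-1}]+\mathbf b\otimes[y_n]+e_0^{\otimes k}\otimes\mathbf r. \tag{6.4}$$

Here $\mathbf b=e_0^{\otimes(k-1)}\otimes e_1$, and $\mathbf a$ is a unit vector orthogonal to $e_0^{\otimes k}$ with last factor $e_0$. The third term consists of the $\mathbf t_{n'}$ with $n'>n$ and of the last term of $\mathbf v$. Thus $\|\mathbf r\|\ge2^{10}$, and $\mathbf r$ is orthogonal to all $[y]$.

The first cut has rank two, so (6.4) holds for $n=1$. Since $q_{i-1}=\cos(\theta)q_i-\sin(\theta)q_i^\perp$, the first two terms of (6.4) have the SVD

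$$\sigma_n\big(\cos(2\theta)\mathbf a+\sin(2\theta)\mathbf b\big)\otimes[q_i]+\tau_n\big(-\sin(2\theta)\mathbf a+\cos(2\theta)\mathbf b\big)\otimes[q_i^\perp].$$

Step $k$ drops exactly the term with $\tau_n$. If $i<L$, this gives (6.4) for $n+1$. If $i=L$, the cut after the target has rank two and nothing is dropped there. The factor $q_L=e_1$ joins the left singular vector, and the next block starts with $q_0=e_0$. The induction is complete.

Consider the basis tensor with $e_1$ in direction $1$ and in all targets, and $e_0$ elsewhere. It is an eigenvector of $A$ with eigenvalue $L$. Its coefficient in $\mathbf w$ is

$$\sigma_{L^2}\cos^{L^2}(2\theta)=\cos^{L^2}\theta\ge1/4 .$$

Hence $K_m^{\rm TT}(d)^2\ge2^{-22}L^{m-2}$. Since $L$ is of order $\sqrt d$, Theorem 2.3 follows.

## References

[1] Y. Aharonov and M. Vardi, *Meaning of an individual "Feynman path"*, Phys. Rev. D **21** (1980), 2235–2240.

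[2] M. Ali and A. Nouy, *Singular value decomposition in Sobolev spaces*, Parts I and II, arXiv:1809.11001 and arXiv:1912.11293.

[3] M. Bachmayr and W. Dahmen, *Adaptive low-rank methods: problems on Sobolev spaces*, arXiv:1407.4919.

[4] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. **1** (1973), 19–42.

[5] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl. **21** (2000), 1253–1278.

[6] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. **31** (2010), 2029–2054.

[7] W. Hackbusch, *$L^\infty$ estimation of tensor truncations*, Preprint 17/2012, Max-Planck-Institut für Mathematik in den Naturwissenschaften, Leipzig.

[8] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. **33** (2011), 2295–2317.

[9] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel J. Math. **8** (1970), 273–303.

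[10] E. Tyrtyshnikov, *Preservation of linear constraints in approximation of tensors*, Numer. Math. Theory Methods Appl. **2** (2009), 421–426.

[11] A. Uschmajew, *Regularity of tensor product approximations to square integrable functions*, Constr. Approx. **34** (2011), 371–391.
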